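\documentclass[acmsmall,nonacm]{acmart}
\newtheorem{algo}{Algorithm}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dur}{\mathrm{dur}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Optimal Competitive Ratio for Online Buffer Sharing]{The Optimal Competitive Ratio for Online Buffer Sharing is $\ln m/(\ln\ln m+1+o(1))$, where $m=\min\{n,B\}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online buffer sharing, $n$ output ports keep their packets in one buffer of capacity $B$, and every port with a waiting packet sends one per time step.
A policy must irrevocably accept or reject each packet on arrival, and it aims to accept as many as possible.

Kesselman and Mansour (TCS 2004) gave the $(2+\ln n)$-competitive Harmonic policy and a lower bound of $\Omega(\log n/\log\log n)$ for deterministic policies.
Addanki et al.\ (2025) simplified the policy and its analysis.

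We determine the optimal ratio up to and including its second-order term.
As $m=\min\{n,B\}$ grows, it equals $\ln m/(\ln\ln m+1+o(1))$, both for deterministic policies and for randomized policies against an oblivious adversary.
In particular, it is eventually smaller than $\ln m/\ln\ln m$.
No choice of thresholds in the Harmonic policy attains the optimum: every coordinate-convex policy has ratio at least $\ln m/\ln\ln m-O(1)$.
\end{abstract}

\maketitle

\section{Introduction}

An instance of online buffer sharing consists of a switch with $n$ output ports, a buffer with room for $B$ packets, and a finite sequence of packets, each addressed to one port.
Any number of packets may arrive within a time step, and they are presented one by one.
An accepted packet joins the queue of its port and cannot be evicted.
At the end of each step, every nonempty queue transmits one packet.

An online policy decides on each packet without seeing the later ones, and it may never store more than $B$ packets.
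Let $\ALG$ be the (expected) number of packets it accepts, and let $\OPT$ be the offline optimum.
The policy is \emph{$\rho$-competitive} if $\OPT\le\rho\cdot\ALG$ on all inputs.

Classical rules, such as a cap on each queue~\cite{Irland}, are \emph{coordinate-convex}~\cite{FG}: they fix a downward-closed set of queue-length vectors and accept a packet exactly when the resulting vector lies in that set.
The policy of Kesselman and Mansour~\cite{KM} is also of this kind.

\begin{algo}[The Harmonic Policy]
Accept a packet unless, for some $i$, the $i$ longest queues would then hold more than $\frac{B}{1+\ln n}(1+\frac12+\dots+\frac1i)$ packets.
\end{algo}

They proved a ratio of $2+\ln n$ for it, and a lower bound of $\Omega(\log n/\log\log n)$ for deterministic policies.
Addanki, Dallot, Kellerhals, Pacut and Schmid~\cite{ADKPS} gave a constant-time variant and a shorter argument for the same upper bound.
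We know of no better published bounds.
Recent progress concerns the model with eviction, where constant ratios are possible~\cite{AKM,BDGN,DN}.

In this work we close the gap. Let $m=\min\{n,B\}$.
\begin{itemize}
\item For every $\delta>0$ and all sufficiently large $m$, a deterministic policy has ratio at most $\ln m/(\ln\ln m+1-\delta)$ (Theorem~\ref{th:upper}).
\item Every randomized policy has ratio at least $\ln m/(\ln\ln m+1)-O(1)$ (Theorem~\ref{th:lower}).
\item Every coordinate-convex policy has ratio at least $\ln m/\ln\ln m-O(1)$ (Theorem~\ref{th:convex}).
\end{itemize}
The optimal ratio is therefore
\[
\frac{\ln m}{\ln\ln m}-(1+o(1))\frac{\ln m}{(\ln\ln m)^2},
\]
and coordinate-convex policies miss it by an unbounded additive term.
The upper bound is asymptotic. It needs very large $m$, and we do not claim constant time per packet.

Our policy starts from the prefix thresholds of~\cite{KM}, raised by a common additive term.
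Such thresholds are vulnerable to an adversary that refills its own buffer gradually.
We therefore let a port that is about to reject build a small \emph{reserve} beyond the thresholds.
A sudden burst can strand a reserve in the buffer, which is costly.
The policy thus tracks an offline solution for the traffic it has rejected, and it allows reserves only while a burst would also waste part of the offline buffer.

\section{The Harmonic Policy with Reserves and Its Feasibility}

Fix a sufficiently small $\eps>0$, and let $m$ be sufficiently large in terms of $\eps$.
The notation $O(\cdot)$ hides absolute constants, while $O_\eps(\cdot)$ may depend on $\eps$. Put
\begin{gather*}
\xi=\ln(1/\eps),\quad \beta=\eps^{-4},\quad \Lambda=\eps^{-7},\quad L=e^{5\beta},\quad P=\Lambda e^{2\beta+L},\\
b=\ln m+3\sqrt{\ln m},\quad \ell=\ln b,\quad g=\ell+1,\quad \lambda=\ell/20,\quad h(z)=\ln(b/z).
\end{gather*}

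We first describe a \emph{fluid} policy, which may accept part of a packet, and round it at the end of the section.
Volume is measured in units of $B/b$ packets and time in units of $B/b$ steps.
The buffer then has size $b$, and a nonempty port sends at rate $1$.
The packets of a step arrive at its beginning, and each is poured in continuously while time stands still.
A \emph{moment} $x$ is a point of this run, and $t(x)$ is its time; many moments may share a time.
The run starts empty at time $-\infty$.
A \emph{rejection} is a moment at which a positive part of a packet is discarded.

Port $q$ has a \emph{main queue} of length $a_q$ and a first-in-first-out \emph{reserve} of length $r_q$.
It serves the main queue only when the reserve is empty.
Let $M(z)=\sum_q(a_q-z)^+$.

\begin{definition}[Credit and clock]
The \emph{credit} $A(x)$ is the volume that has entered a main queue or left a reserve up to moment $x$.
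Write $A(x,x')=A(x')-A(x)$, and $A_q(x,x')$ for the share of port $q$.
The final credit $A_\infty$ equals the accepted volume.
The \emph{clock} is
\[
c(t)=\max\{A(x_0)-h(t-t(x_0)) : t-b\le t(x_0)<t\}.
\]
Fix a maximizer $x_0$, call it the \emph{witness} of $t$, and put $\omega(t)=t-t(x_0)$.
The \emph{scale} $\zeta(x)$ at a moment $x$ of time $t$ is given by $h(\zeta(x))=A(x)-c(t)$.
For $k\ge1$, let $t_k$ be the first time with $c(t_k)=k\lambda$ (or $\infty$), and let $t_0=-\infty$.
\emph{Frame} $k$ consists of the moments with time in $[t_k,t_{k+1})$.
\end{definition}

Equivalently, $\zeta(x)$ is the maximum of $(t-t(x_0))e^{-A(x_0,x)}$ over the same moments $x_0$. In particular, $\zeta(x)\le\omega(t)$.
The clock is nondecreasing and runs from $0$ to $A_\infty$.
For moments $x\le x'$ with times $t\le t'$ we have
\begin{gather}
a_q(x')\le(a_q(x)-w)^++A_q(x,x')\qquad(0\le w\le t'-t),\label{eq:drain}\\
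\max\{\zeta(x),\min\{t'-t,b\}\}\,e^{-A(x,x')}\le\zeta(x')\le\zeta(x)+t'-t,\label{eq:scale}\\
c(t')-c(t)\le A(x,x')+\ln\bigl(1+(t'-t)/\zeta(x)\bigr),\label{eq:clock}\\
c(t)-c(t-\omega(t)/2)\le\ln2.\label{eq:slow}
\end{gather}
For \eqref{eq:drain}, regard fluid leaving the reserve as passing through the main queue.
The bounds \eqref{eq:scale} follow from the monotonicity of $c$ and the maximum formula for $\zeta$.
They imply \eqref{eq:clock}, so $c$ and $\zeta$ are continuous.
For \eqref{eq:slow}, use the witness of $t$ at time $t-\omega(t)/2$.

\begin{definition}[Extras and deadlines]
A \emph{slot} is a pair $(q,d)$, with $d$ real, such that port $q$ has a rejection at a time in $[d-b,d)$.
The last such rejection is its \emph{origin}, whose time we denote by $s$.
The slot \emph{covers} the times in $[s,d)$ and \emph{departs} at $d$.
Sets of slots are measured by length, summed over the ports.
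A set is \emph{feasible} if it covers every rejection time (and hence every time) with measure at most $b$.

The \emph{greedy scan} runs through increasing $d$.
It takes each slot unless the slot covers a rejection time that is already \emph{full}, that is, covered with measure $b$.
The slots taken are the \emph{extras}.

For $k\ge3$, repeat the scan using only the rejections before time $t_{k-1}$.
The \emph{deadline} $D_k$ is the first time by which this scan has taken measure $(1-\eps)b$ with $d>t_{k-1}$, or $\infty$ if there is no such time.
\end{definition}

The clock and the scale are known online, and $D_k$ is known when frame $k$ starts.
The policy is either \emph{open}, with a \emph{horizon} $v$, or \emph{closed}.
It closes by a \emph{stop} or by an \emph{abort}.
An abort $p$ carries a number $z_p$ and stays \emph{live} for some time.

\begin{definition}[Thresholds]
For $0<z\le b$, let $H(z)=h(z)-\beta\cdot|\{p\text{ live}: z\le z_p\}|$.
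We write $H_x$ for this function at moment $x$.
\end{definition}

Without live aborts, $M\le H$ says that the $i$ longest main queues hold at most $g+\ln i$, for every $i$.

\begin{algo}[The Harmonic Policy with Reserves]\label{alg:fluid}
Let $t$, $\zeta$ and $k$ be the current time, scale and frame.
Rules 2--4 apply at all moments, including during pouring, and rule 2 precedes rule 3.
\begin{enumerate}
\item Pour a packet for port $q$ into its main queue as long as this preserves $M\le H$ on $(0,b]$.
Then pour it into the reserve as long as the policy is open and $r_q<v-t$.
Discard the rest.
\item While open with no stop announced, set $v\leftarrow\max\{v,t,\min\{t+\Lambda\zeta,D_k\}\}$.
As soon as $v\ge D_k$, \emph{announce} a stop and freeze $v$.
When the time reaches this $v$, close. We call this the \emph{stop} at $v$.
\item While open, let $Q$ be the credit since the start of the frame plus $\sum_q\min\{r_q,v-t\}$.
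If $Q\ge\beta$, or if $\zeta\ge z_{p'}$ for a live abort $p'$, then close and cancel any announced stop.
This is an \emph{abort} $p$. It has $z_p=\zeta e^{-L}$ and is live until it \emph{expires} at time $v$.
\item After closing in frame $k$, reopen with $v=t$ at the first frame start $t_{k'}$, $k'\ge k+3$, at which $\zeta<z_p$ for all live $p$.
Initially, behave as after closing in frame $0$.
\end{enumerate}
\end{algo}

Any two closings are at least $2\lambda$ apart on the clock.
The open part of a frame is an initial segment with credit at most $\beta$.
Since $\zeta$ is continuous, the numbers $z_p$ of two simultaneously live aborts differ by a factor of at least $e^L$.

\begin{lemma}\label{lem:horizon}
An announced stop is reached or cancelled in the same frame or the next.
If an abort $p$ occurs at time $t$ in frame $k$ and expires at $v$, then $v-t\le Pz_p$, and $v\le D_j$ for some $j\in\{k-1,k\}$.
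\end{lemma}

\begin{proof}
Consider an open moment $x$ in frame $k$, after rule 2 has updated $v$.
Unless a stop is announced and reached at once, we have $t(x)\le v=\min\{t(x')+\Lambda\zeta(x'),D_j\}$ for a moment $x'\le x$ of the same open stretch, in some frame $j$.
If $j\le k-2$, then \eqref{eq:clock}, applied from $x'$ to the start of frame $j+2$, gives $\lambda\le2\beta+\ln(1+\Lambda)$. This is false for large $m$.
Hence $j\ge k-1$, and \eqref{eq:scale} gives $\zeta(x')\le e^{2\beta}\zeta(x)$. All claims follow.
\end{proof}

An abort $p$ \emph{hits} a moment of time $t$ if it is live at that moment and $z_p\le\omega(t)$.
We then also say that it hits the frame of that moment.

\begin{lemma}\label{lem:hit}
A live abort that does not hit a moment of time $t$ occurred before the witness of $t$.
At most three aborts hit any moment.
\end{lemma}

\begin{proof}
Let $x_0$ be the witness and $w=\omega(t)$.
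If $p$ occurred at a moment $x\ge x_0$, then $h(\zeta(x))\ge A(x_0)-c(t)=h(w)$, so $z_p<w$.
This proves the first claim.
By \eqref{eq:slow}, at most one abort occurred at a time in $[t-w/2,t]$.
Any other hitting abort has $w/(2P)\le z_p\le w$ by Lemma~\ref{lem:horizon}.
There are at most two of these, since $2P<e^{2L}$.
\end{proof}

\begin{lemma}\label{lem:feasible}
We always have $M\le H$. Just after an abort $p$,
\begin{equation}\label{eq:room}
\textstyle\sum_q a_q\le H(z)-L+4\beta\qquad\text{for all }z\le z_p.
\end{equation}
Whenever at most $m$ ports are nonempty, the stored volume is at most $\ln m+g+\beta+P$.
\end{lemma}

\begin{proof}
Only an abort could break $M\le H$.
Let $p$ occur at moment $x$ while $N$ other aborts are live.
Let $x_0$ be the witness of $t(x)$, and let $w=\omega(t(x))$.
By \eqref{eq:drain} and Lemma~\ref{lem:hit},
\[
\textstyle\sum_q a_q(x)\le H_{x_0}(w)+A(x_0,x)\le h(\zeta(x))-\beta(N-3)=h(z_p)-L-\beta(N-3).
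\]
The abort changes $H(z)$ only for $z\le z_p$, where the new value is at least $h(z_p)-\beta(N+1)$.
This proves \eqref{eq:room} and the invariant.

Now let $N$ count the live aborts with $z_p\ge1/m$.
The main queues hold at most $M(1/m)+1\le\ln m+g-\beta N$.
Fluid that enters a reserve leaves it by the current horizon.
So all reserve fluid comes from the current open stretch or from a stretch that ended in a live abort.
Each stretch contributes at most $\beta$, since its fluid was counted in $Q$ when it last added to a reserve.
The aborts with $z_p<1/m$ expire within time $P/m$, so together they contribute at most $P$.
The reserves thus hold at most $\beta(N+1)+P$.
\end{proof}

The function $H-M$ is lower semicontinuous and tends to infinity at $0$.
Hence every rejection at a port $q$ has a \emph{level}: a number $z\in(0,a_q]$ with $M(z)=H(z)$.

\begin{algo}[Rounding]\label{alg:round}
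Let $B_0=\lfloor B/\sqrt{\ln m}\rfloor$.
Accept the first $B_0$ packets outright, and simulate Algorithm~\ref{alg:fluid} on the later ones as follows.
If $B_0$ simulated ports are nonempty, reject the packet and \emph{hide} it from the simulation.
Otherwise \emph{show} it, and accept it exactly when it increases $\lceil y_q\rceil$, where $y_q$ is the simulated content of its port, counted in packets.
\end{algo}

Without the first $B_0$ packets, queue $q$ would have length exactly $\lceil y_q\rceil$, and it would transmit at least as much as the simulated port in every step.
So $\ALG\ge(B/b)A_\infty$.
At most $\min\{n,B_0\}\le m$ simulated ports are nonempty, and the first $B_0$ packets add at most $B_0$ to the occupancy at any time.
By Lemma~\ref{lem:feasible}, the occupancy is at most $2B_0+(B/b)(\ln m+g+\beta+P)\le B$.
Algorithm~\ref{alg:round} is therefore a valid deterministic policy.

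\section{Proof of the Competitive Ratio}

\begin{theorem}\label{th:upper}
For every $\delta>0$ there are $\eps>0$ and $m_0$ such that Algorithm~\ref{alg:round} is $\frac{\ln m}{\ln\ln m+1-\delta}$-competitive for all $n$ and $B$ with $m=\min\{n,B\}\ge m_0$.
\end{theorem}

The plan is to show that each place in the offline buffer yields, on average, at most one extra per $g-O(\eps\xi)$ units of clock.
We begin with the optimality of selecting intervals by earliest end~\cite{FN,CL}, which we prove for our continuous setting.
A related offline rule for switches appears in~\cite{BDGN}.

\begin{lemma}\label{lem:greedy}
For every $u$, the greedy scan maximizes the measure of slots with $d\le u$ among feasible sets.
Consequently, the extras departing in $(t_{k-1},D_k]$ have measure at least $(1-\eps)b$ if $D_k<\infty$.
Those among them with $s<t_{k-1}$ always have measure at most $(1-\eps)b$.
\end{lemma}

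\begin{proof}
Let $\tau_0=u$. Let $\tau_{i+1}<\tau_i$ be the latest rejection time that is full when the scan reaches $\tau_i$, as long as one exists.
Every skipped slot with $d\le u$ covers one of $\tau_1,\tau_2,\dots$.
A taken slot covers at most one of these times, and each of them is full.
So the scan takes all slots covering none of these times, plus measure $b$ for each time. No feasible set can do better.

The full scan and the scan defining $D_k$ agree up to $t_{k-1}$.
A feasible set of the truncated instance is feasible in the full one, because further rejections only shorten the covered intervals.
The extras with $s<t_{k-1}$ are feasible in the truncated instance.
The optimality of the two scans gives the two bounds.
\end{proof}

\subsection{The Cost of Aborts}

The \emph{span} of an abort $p$ begins at the start of its frame.
It ends when $p$ expires or when the credit in the span reaches $\sqrt\ell$, whichever comes first.
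Let $R_p$ be the credit in the span.
Call $p$ \emph{light} if $R_p<L/2$ and \emph{heavy} if $R_p=\sqrt\ell$. We record three facts.
\begin{itemize}
\item By \eqref{eq:clock} and Lemma~\ref{lem:horizon}, the clock advances by at most $\sqrt\ell+O_\eps(1)<\lambda$ from $p$ to the end of its span.
So the span ends in the frame of $p$ or in the next one. Spans are therefore disjoint, and only heavy aborts can still be live when the policy reopens.
\item By \eqref{eq:room}, no rejection has a level $z\le z_p$ while a light abort $p$ is live.
\item If $p$ was triggered by $Q\ge\beta$, then $R_p\ge\beta$, since the reserve fluid counted in $Q$ leaves by the time $p$ expires.
\end{itemize}
An abort \emph{marks} the frame in which it occurs, the frame in which it expires, and the frames it hits.
Frame $0$ is also marked.
Let $\kappa_k=e^{3\beta}$ if frame $k$ is hit by an abort that is not light, and $\kappa_k=1$ otherwise.

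\begin{lemma}\label{lem:marks}
$\sum_{k\text{ marked}}\kappa_k\le1+O(1/\beta)\sum_pR_p$.
\end{lemma}

\begin{proof}
By \eqref{eq:slow}, moments hit by $p$ in frames at distance at least two are at least $z_p/2$ apart in time.
So $p$ marks $O(P)$ frames, and at most two if it is not heavy.
Let a light abort pay $1$ per mark, and any other abort $e^{3\beta}$ per mark.

A heavy abort pays $O(Pe^{3\beta})\le R_p/\beta$.
An abort that is neither light nor heavy pays at most $2e^{3\beta}\le R_p/\beta$.
A light abort triggered by $Q\ge\beta$ pays at most $2R_p/\beta$.
Any other light abort was triggered by a heavy abort $p'$ that hits its frame.
A frame contains at most one abort, so these payments add $O(P)\le R_{p'}/\beta$ for each $p'$.
\end{proof}

\subsection{The Duration of Extras}

The \emph{duration} of an extra is $\dur=c(d)-c(s)$.
The extra is \emph{long} if $\dur>10\lambda=\ell/2$, and \emph{short} otherwise.
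Let $U$ be the credit from its origin $x$ to the first moment of time $d$.
Since $c(d)\ge A(x)-h(d-s)$,
\begin{equation}\label{eq:life}
d-s\le\zeta(x)\,e^{\dur}.
\end{equation}
We prove three bounds on durations: a general one, a much stronger one for open moments, and one with an exact constant for stops.

\begin{lemma}\label{lem:window}
Let $0<w\le b$. Consider rejections at $K\ge1$ distinct ports, all between moments $x_0$ and $x_1$ and at times at least $t(x_0)+w$.
Let $z$ be their smallest level, attained at moment $x$. Then
\begin{align}
A(x_0,x_1)&\ge H_x(z)-H_{x_0}(w)+Kz,\label{eq:w1}\\
A(x_0,x_1)&\ge H_x(z)-H_{x_0}(z)+K\min\{z,w\}.\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:drain}, $y_q=(a_q(x_0)-w)^++A_q(x_0,x_1)$ bounds $a_q$ at each of these rejections.
So $S=\{q:y_q\ge z\}$ satisfies $|S|\ge K$ and $\sum_{q\in S}y_q\ge H_x(z)+|S|z$.
Moreover, $\sum_{q\in S}(a_q(x_0)-w)^+$ is at most $H_{x_0}(w)$, and also at most $H_{x_0}(z)+|S|(z-w)^+$.
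Subtracting gives both claims.
\end{proof}

\begin{lemma}\label{lem:tail}
For every real $y$, the long extras with origin in frame $k$ satisfy
\[
\textstyle\int(y+U/2-\dur)^+=O(\kappa_ke^y).
\]
The short extras have total measure $\nu=O_\eps(\sqrt b\,(A_\infty+1))$.
\end{lemma}

\begin{proof}
Split frame $k$ into \emph{pieces} at its abort, if any, and whenever $\lfloor A\rfloor$ changes.
Fix a piece with $\lfloor A\rfloor=i$, first moment $x_1$ and starting time $\tau$.
For each port $q$ that rejects in the piece, let $s_q$ be the time of its last rejection there, and put $Z_q=\zeta(x_1)+s_q-\tau$.
We claim that
\begin{equation}\label{eq:Z}
\textstyle\sum_qZ_q=O(\kappa_k).
\end{equation}
Note that if $z$ is the level of a rejection $x$ in the piece, then every abort counted in $H_x(z)$ was live at $x_1$ and is not light.

First apply \eqref{eq:w1} to all $K$ rejecting ports, with $x_0$ the witness of $\tau$ and $w=\omega(\tau)$.
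By Lemma~\ref{lem:hit}, the aborts counted in $H_x(z)$ but not in $H_{x_0}(w)$ hit $x_1$, and there are at most three of them. Hence
\[
A(x_0,x_1)+1\ge\ln(w/z)+Kz-\ln\kappa_k\ge1+\ln(Kw/\kappa_k).
\]
As $\zeta(x_1)=we^{-A(x_0,x_1)}$, we obtain $K\zeta(x_1)\le\kappa_k$.

Next let $u$ be an integer power of two, and suppose that $K\ge1$ ports have $s_q-\tau\in(4u,8u]$.
Apply Lemma~\ref{lem:window} to their last rejections, with $t(x_0)=\tau+3u$ and $w=\min\{u,b/4\}$.
Let $\alpha_u\le1$ be the credit from $x_0$ to the last of these rejections.
By \eqref{eq:scale}, $\omega(t(x))\ge\zeta(x)\ge4w/e>w$.
So the aborts counted in $H_x(z)$ but not in $H_{x_0}(w)$ hit $x$, and \eqref{eq:w1} gives $z\ge w/(e\kappa_k)$.
Since $H_x\ge H_{x_0}$, \eqref{eq:w2} now gives $Kw\le e\kappa_k\alpha_u$.
In particular $w<b/4$, so $w=u$.
Each time lies in at most two of the windows $[\tau+3u,\tau+8u]$.
Thus $\sum_q(s_q-\tau)\le16e\kappa_k$, which proves \eqref{eq:Z}.

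Consider an extra $(q,d)$ with origin $x$ in the piece, and put $j=\lfloor A(x)+U\rfloor-i$.
Then $U<j+1$ and $\zeta(x)\le Z_q$.
Let $\tau_0=\tau$, and for $j\ge1$ let $\tau_j$ be the time at which $A$ reaches $i+j$. We have
\[
0\le d-\tau_j\le Z_q\,e^{\dur+1-j}.
\]
For $j=0$ this follows from \eqref{eq:life}.
For $j\ge1$ it follows from $c(d)\ge i+j-h(d-\tau_j)$ and $c(s)<i+1-h(\zeta(x))$.
By \eqref{eq:Z}, the extras of this piece with a given $j$ and with $\dur-U/2\le y$ have measure $O(\kappa_ke^{y-j/2})$.

There are $O(A_\infty+1)$ pieces overall, so the choice $y=\ell/2$ bounds $\nu$.
A long extra departs after its frame ends, so $j\ge i^*-i$, where $i^*$ is the largest value of $\lfloor A\rfloor$ in the frame.
Each $i$ belongs to at most two pieces of the frame.
Summing over $i$ and $j$, the long extras of frame $k$ with $\dur-U/2\le y$ have measure $O(\kappa_ke^y)$.
Integrating this bound over $(-\infty,y]$ completes the proof.
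\end{proof}

\begin{lemma}\label{lem:open}
The long extras whose origin is an open moment of frame $k$ with no stop announced satisfy $\int(g+2\xi-\dur)^+\le e\eps b$.
\end{lemma}

\begin{proof}
At such a rejection $x$ of port $q$, we have $r_q\ge v-t(x)\ge\Lambda\zeta(x)$.
Let $\zeta_q$ be the largest scale at such a rejection of $q$.
The share of a port in $Q$ never decreases during the open part of a frame, so $\sum_q\Lambda\zeta_q\le\beta$.
By \eqref{eq:life}, a long extra has $0<d-t_{k+1}\le\zeta_qe^{\dur}$.
Those with $\dur\le y$ thus have measure at most $e^y\beta/\Lambda$.
The integral is at most $e^{g+2\xi}\beta/\Lambda=e\eps b$.
\end{proof}

Consider a stop at time $v$ in frame $k$, announced in frame $j\in\{k-1,k\}$.
Its \emph{approach} is the time interval $(t_{j-1},v]$.
Its \emph{period} runs from the announcement to the end of frame $k+2$.
Different stops have disjoint approaches.

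\begin{lemma}\label{lem:stop}
Suppose that the period of the stop at $v$ meets no marked frame.
For every real $y$, the long extras with origin in this period and $c(d)\le y$ have measure at most $b\,e^{y-c(v)-g}$.
\end{lemma}

\begin{proof}
We may assume that the period ends, say at moment $x_1$, since otherwise it has no long extras.
Let $x_0$ be the witness of $v$, and let $w=\omega(v)$.
The thresholds do not change during the period; we denote them by $H$.
By Lemma~\ref{lem:hit}, the aborts live in the period have $z_p>w$ and precede $x_0$.
So $M\le H$ from $x_0$ to $x_1$, and $H-h$ is constant on $(0,w]$.

Let $\phi(u)=u$ for $u\le1$ and $\phi(u)=1+\ln u$ for $u\ge1$.
This function is concave, $\phi(u)\ge1+\ln u$, and $\ln(\tau/z)+iz\ge\phi(i\tau)$ for $0<z\le\tau$.
Suppose that $K\ge1$ ports reject in the period. We show that
\begin{equation}\label{eq:exact}
A(x_0,x_1)\ge\phi(Kw).
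\end{equation}

Fix one rejection $x_q$ in the period for each of these ports.
The port \emph{enters} at the last moment of $[x_0,x_q]$ with $a_q=0$, or at $x_0$ if there is no such moment.
It is \emph{pending} from its entry until $x_q$, and never if $x_q<x_0$.
A pending port has a nonempty main queue after its entry.
A port that has entered and is not pending serves its reserve until time $v$, because a rejection at a time $s<v$ in the period leaves $r_q\ge v-s$.

At a moment $x\in[x_0,x_1]$, let $i$ be the number of ports that have entered, $J$ the set of pending ports, and $\tau=\min\{t(x)-t(x_0),w\}$.
We maintain the invariant
\[
f(z):=A(x_0,x)+H(z)-M(z)+\sum_{q\in J}(z-a_q)^+\ \ge\ \phi(i\tau)\qquad\text{for all }z\in(0,b].
\]
It holds while $\tau=0$. There are three kinds of change.
\begin{itemize}
\item \emph{Pouring and service.}
A pending port contributes $A_q(x_0,x)+z-a_q$ to $f(z)$, and any other port contributes $A_q(x_0,x)-(a_q-z)^+$.
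No contribution decreases.
Until time $v$, the contribution of each port that has entered grows at rate at least $1$, while $\phi(i\tau)$ grows at rate at most $i$.
After time $v$, $\tau$ is constant.
\item \emph{Port $q$ stops pending.}
Let $z_q\le a_q$ be the level of its rejection.
For $z\le a_q$, $f(z)$ is unchanged.
For $z>a_q$, the new $f(z)$ is at least $f(z_q)$, because $H(z_q)=M(z_q)$.
\item \emph{An empty main queue enters as number $i+1$.}
Each $f(z)$ grows by $z$. Let $z$ minimize the new $f$.
If $z\ge\min\{\tau,1/i\}$, with $1/0=\infty$, we are done, as $\phi((i+1)\tau)-\phi(i\tau)\le\min\{\tau,1/i\}$.
Otherwise let $S=J\cup\{q:a_q>z\}$.
The right derivative of $f$ at $z$ is $|S|-1/z\ge0$, so $|S|\ge i+1$.
By \eqref{eq:drain}, $\sum_qa_q\le H(\tau)+A(x_0,x)$.
Hence $f(z)\ge H(z)-H(\tau)+|S|z\ge\phi((i+1)\tau)$.
\end{itemize}
At $x_1$ we have $J=\emptyset$, $i=K$, $\tau=w$ and $f(b)=A(x_0,x_1)$. This proves \eqref{eq:exact}.

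Since $A(x_0)=c(v)+h(w)$, we get $A(x_1)\ge c(v)+g+\ln K$.
A long extra from the period departs after $t(x_1)$ and has $c(d)\ge A(x_1)-h(d-t(x_1))$.
If $c(d)\le y$, then $d-t(x_1)\le(b/K)e^{y-c(v)-g}$. Summing over the $K$ ports proves the lemma.
\end{proof}

\subsection{Counting the Extras}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $T$ be the measure of the long extras.
Let $F\le A_\infty/\lambda+1$ be the number of frames, and $W\le F$ the number of stops.
By Lemma~\ref{lem:greedy}, the long extras departing in the approach of the stop at $v$ have measure at least $(1-\eps)b-\nu_v$, where $\nu_v$ is the measure of the short extras departing there.
In particular,
\begin{equation}\label{eq:T}
T\ge(1-\eps)bW-\nu.
\end{equation}

\emph{Steps.}
Index the long extras by $\iota\in(0,T]$ in order of origin, breaking ties by $d$.
Add \emph{dummies} with indices in $(T,T+b]$ and $s=d=\infty$.
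For index $\iota$, let $d^-$ be the first time by which long extras of measure $\iota-b$ have departed, with $d^-=-\infty$ if $\iota\le b$.
Feasibility gives $d^-\le s$.

Put $\Phi(t)=\min\{c(t)+\xi,c(v)\}$ if $t$ lies in the approach of a stop at $v$, and $\Phi(t)=c(t)+\xi$ otherwise.
Then $c\le\Phi\le c+\xi$, and $\Phi(t)\le c(v)$ for every stop $v\ge t$.
The \emph{step} of an index is $\Phi(d)-\Phi(d^-)$.
The values $d^-$ on $(b,T+b]$ are distributed like the values $d$ on $(0,T]$, so the steps integrate to $bA_\infty$.

\emph{Charges.}
An abort $p$ in frame $k$ \emph{pins} an index if $d^-\le t_{k-1}$ and $d$ is later than the end of the span of $p$.
We claim that $p$ pins measure at least $\eps b$.
Take $j$ from Lemma~\ref{lem:horizon}, so that the span ends by time $D_j$, and in frame $k+1$ at the latest.
The long extras departing after $t_{j-1}$ and by the end of the span have $s<t_{j-1}$.
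By Lemma~\ref{lem:greedy}, their measure is at most $(1-\eps)b$.
The indices with $d^-\le t_{j-1}<d$ have measure $b$, and the claim follows.

The \emph{charge} $\chi$ of an index is $\frac12\sum R_p$, summed over the aborts that pin it.
For each such abort, frame $k-1$ lies within $[d^-,d]$. Since $R_p\le\lambda/2$, we have
\begin{equation}\label{eq:ch1}
\chi\le\bigl(c(d)-c(d^-)\bigr)/4.
\end{equation}
For a pinned extra, either the span lies between its origin and its departure, or frame $k-1$ lies within $[d^-,s]$.
Since spans are disjoint,
\begin{equation}\label{eq:ch2}
\chi\le U/2+c(s)-c(d^-).
\end{equation}
Define the \emph{surplus} of a long extra as $\gamma=\Phi(d)-\Phi(d^-)-\chi-g$.
By \eqref{eq:ch1}, the step of a dummy is at least its charge. Therefore
\begin{equation}\label{eq:up}
\textstyle\int\gamma\le bA_\infty-gT-\frac{\eps b}{2}\sum_pR_p.
\end{equation}

\emph{Partition.}
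We bound the \emph{loss} $(1-\gamma)^+$ by partitioning the long extras into five classes.
Each extra belongs to the first class whose condition it satisfies.
\begin{enumerate}
\item \emph{$c(d)-c(d^-)\ge2g$.}
By \eqref{eq:ch1}, $\gamma\ge g/2-\xi\ge1$, so there is no loss.

\item \emph{The origin is within $50$ frames of a marked frame.}
By \eqref{eq:ch2}, the loss is at most $(g+2\xi+U/2-\dur)^+$.
By Lemmas~\ref{lem:tail} and~\ref{lem:marks}, the total loss is $O(\eps^{-2}b)+O(\eps^2b)\sum_pR_p$.
\end{enumerate}
For the remaining extras, $[d^-,d]$ meets no marked frame, since $2g\le41\lambda$.
So $\chi=0$, and the loss is at most $(g+2\xi-\dur)^+$.
A frame at whose start a live abort prevents reopening is hit, and hence marked.
The origin is therefore either an open moment with no stop announced, or it lies in the period of a stop to which Lemma~\ref{lem:stop} applies.
\begin{enumerate}
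\setcounter{enumi}{2}
\item \emph{The origin is open with no stop announced.}
By Lemma~\ref{lem:open}, the total loss is $O(\eps bF)$.

\item \emph{The origin is in the period of a stop $v$, and $d^->v$.}
The approach and the period together meet at most five frames.
All long extras departing in them cover the start of the approach, so they have measure at most $b$.
Those departing after $v$ thus have measure at most $\eps b+\nu_v$, and the same bound holds for this class at $v$.
The loss is at most $3\xi+(g-\xi-\dur)^+$.
By Lemma~\ref{lem:tail}, the total loss at $v$ is at most $3\xi(\eps b+\nu_v)+O(\eps b)$.

\item \emph{The origin is in the period of a stop $v$, and $d^-\le v$.}
Here $\Phi(d^-)\le c(v)$, so the loss is at most $(1+\Delta)^+$, where $\Delta=g+c(v)-\Phi(d)$.
If $\Phi(d)=c(d)+\xi$ or $\Delta\ge2\xi$, this is at most $2(g+c(v)+1-\xi-c(d))^+$.
By Lemma~\ref{lem:stop}, such extras lose at most $2e\eps b$ at $v$.

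Any other extra with positive loss has $-1<\Delta<2\xi$ and $\Phi(d)=c(v')$ for a stop $v'$.
Stops are $2\lambda$ apart on the clock, so $v$ determines $v'$ and $\Delta$.
These extras have $c(d)\le c(v')$, so their measure is at most $be^{-\Delta}$ by Lemma~\ref{lem:stop}.
Together they lose at most $b(1+\Delta)e^{-\Delta}\le b$.
\end{enumerate}

\emph{Summation.}
Adding the losses gives
\[
\textstyle\int\gamma\ge T-bW-O(\eps\xi bF+\xi\nu+\eps^{-2}b)-O(\eps^2b)\sum_pR_p.
\]
By \eqref{eq:T}, $T-bW\ge-\eps bF-\nu$.
For small $\eps$, the last term of \eqref{eq:up} outweighs $O(\eps^2b)\sum_pR_p$.
Hence $gT\le bA_\infty+O(\eps\xi bF+\xi\nu+\eps^{-2}b)$.
Using the bounds on $F$ and $\nu$, and $\sqrt b=o(b/\ell^2)$, we obtain
\[
T+\nu\le\frac bg\Bigl(1+O\Bigl(\frac{\eps\xi}{\ell}\Bigr)\Bigr)A_\infty+O_\eps(b).
\]

Finally, consider the packets of an optimal solution.
At most $B_0$ of them are among the first $B_0$ packets.
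In a step with a hidden packet, Algorithm~\ref{alg:round} transmits at least $B_0$ packets and the optimum accepts at most $B$.
So at most $(B/B_0)\ALG$ of them are hidden.
The shown packets that the fluid policy accepts entirely have volume at most $A_\infty$.
Each other shown packet causes a rejection, and the steps in which the optimum transmits these packets form a feasible set of slots.
By Lemma~\ref{lem:greedy}, their volume is at most $T+\nu$.

If the input has at most $B_0$ packets, then $\ALG=\OPT$.
Otherwise $\ALG\ge B_0$ and $\ALG\ge(B/b)A_\infty$, so
\[
\frac{\OPT}{\ALG}\le\frac bg\Bigl(1+O\Bigl(\frac{\eps\xi}{\ell}\Bigr)\Bigr)+O_\eps(\sqrt{\ln m})\le\frac{\ln m}{\ln\ln m+1-O(\eps\xi)}.
\]
Since $\eps\xi\to0$ as $\eps\to0$, the theorem follows.
\end{proof}

\section{Lower Bounds on the Competitive Ratio}

Both bounds below hold even if competitiveness allows an additive term depending on $n$ and $B$.
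The first sharpens the lower bound of Kesselman and Mansour~\cite{KM} and extends it to randomized policies.
It shares their idea of tying up memory in successively larger groups of ports.

\begin{theorem}\label{th:lower}
As $m\to\infty$, every randomized online policy has competitive ratio at least $\frac{\ln m}{\ln\ln m+1}-O(1)$ against an oblivious adversary.
\end{theorem}

\begin{proof}
Let $r=\lceil\ln m\rceil$ and $N=\lfloor\ln m/\ln r\rfloor$.
Take disjoint groups of ports $G_1,\dots,G_N$ with $|G_j|=r^{j-1}$.
Let $B'\ge(1-1/r)B$ be the largest multiple of $r^{N-1}$ not exceeding $B$, and put $\tau_j=B'/|G_j|$.
Let $E_j$ be the current expected occupancy of $G_j$, and $S_j=E_1+\dots+E_j$.

The adversary starts with $j=1$ and repeats the following.
It sends $\tau_j$ packets to each port of $G_j$.
If now $S_j>jB/N$, it increments $j$ without letting time pass; this cannot happen for $j=N$.
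Otherwise it waits for $\tau_j$ steps, which we call a \emph{$j$-round}, and then sets $j\leftarrow\max\{j-1,1\}$.
The input depends only on expectations, so it can be fixed in advance.
An offline policy gains $B'$ per round by accepting only the batch sent just before the round.

A packet of $G_i$ that the online policy transmits in a $j$-round with $j\le i$ was stored at the start of an $i$-round.
So, apart from the at most $B$ packets left at the end, we bound $\ALG$ by assigning to each $j$-round the value of $E_j$ at its start, plus the transmissions of the groups $G_i$ with $i<j$ during it.
Such a group transmits at most $Br^{i-j}$ packets in the round.

At the start of a $1$-round, $E_1\le B/N$.
For a $j$-round with $j\ge2$, we had $S_{j-1}>(j-1)B/N$ when the index last rose from $j-1$ to $j$.
So $E_j$ is at most $B/N$ plus the expected transmissions of $G_1,\dots,G_{j-1}$ since then.
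These took place in $j'$-rounds with $j'>j$, and each such round is used at most once for each $j$.
Altogether, the transmissions of $G_i$ in a $j'$-round with $j'>i$ are counted at most $j'-i$ times.
The average online gain per round is thus at most
\[
\frac BN+B\sum_{d\ge1}d\,r^{-d}=B\Bigl(\frac1N+\frac r{(r-1)^2}\Bigr)
=B\,\frac{\ln\ln m+1}{\ln m}\Bigl(1+O\Bigl(\frac{\ln\ln m}{\ln m}\Bigr)\Bigr).
\]
Letting the number of rounds grow proves the claim.
\end{proof}

The second bound uses ports that are flooded and then abandoned, with the optimum stocking each port just before its traffic ends.
Inputs of this type are familiar from the model with eviction~\cite{AKM,BDGN}.

\begin{theorem}\label{th:convex}
As $m\to\infty$, every coordinate-convex policy has competitive ratio at least $\frac{\ln m}{\ln\ln m}-O(1)$.
\end{theorem}

\begin{proof}
Let $r=\lceil\ln m\rceil$, $N=\lfloor m/r^2\rfloor$ and $\Gamma=B/(\ln r-1+2/r)$. Then $N\le\Gamma/r$.
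For $q=r,\dots,N$, put $s_q=\lceil\Gamma/(rq)\rceil$.
Port $q$ receives $B$ packets in each of the steps $0,\dots,s_q$, and within a step the ports come in increasing order.

Let $a$ be the policy's vector after the arrivals of step $0$.
For each $q$, the vector $(a_r,\dots,a_{q-1},a_q+1,0,\dots,0)$ is forbidden, whereas every vector below $a$ is allowed.
The ports that receive packets in a later step form an initial segment.
By induction, each of them is refilled to exactly $a_q$, which takes at most one packet. Hence
\[
\textstyle\ALG\le B+\sum_qs_q\le B+\Gamma+N\le\Gamma(\ln r+3/r).
\]

An offline policy accepts $\lfloor\Gamma/q\rfloor-s_q\ge0$ packets for port $q$ in step $s_q$, and no others.
In a step $t\ge1$, it stores at most
\[
\sum_{q\ge\max\{r,\Gamma/(rt)\}}\Bigl(\frac\Gamma q-t\Bigr)^+\le\frac\Gamma r+\int_{\Gamma/(rt)}^{\Gamma/t}\Bigl(\frac\Gamma y-t\Bigr)dy=B
\]
packets. So $\OPT\ge\Gamma(1-1/r)\sum_{q=r}^N1/q-2N=\Gamma(\ln m-O(\ln r))$.
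Dividing gives the bound, and repeating the input after the buffers have emptied removes any additive term.
\end{proof}

\end{document}
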